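# A two-variable convex program solves the fractionation problem with incomplete repair between consecutive sessions when the tumor repairs fastest

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear-quadratic fractionation problem with several organs-at-risk is known to reduce to a two-variable linear program when repair between sessions is complete. We allow incomplete repair at tissue-specific rates. Sessions come in blocks of arbitrary lengths, with one common gap inside blocks, and only consecutive sessions of a block interact. If the tumor repairs at least as fast as every organ, we prove that a two-variable convex program solves this nonconvex problem exactly. For arbitrary repair rates, we reduce it to three variables and solve it exactly in polynomial time. If the gaps inside a block may differ, the problem is NP-hard with two organs.

**Keywords:** Nonconvex quadratic optimization; hidden convexity; incomplete repair; radiotherapy.

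## 1 Background and motivation

Radiotherapy is spread over many sessions because healthy tissue repairs some of its damage between them. The fractionation problem asks for doses $d=(d_1,\ldots,d_N)$ that harm the tumor most while keeping every organ-at-risk (OAR) within its tolerance.

In the linear-quadratic (LQ) model with complete repair, the case of one OAR has a closed-form solution [10]. Saberian, Ghate and Kim [13] solved the case of any number of OAR by a two-variable linear program (LP). Other work treats dose bounds [5, 6], accelerated repopulation [4], and uncertain parameters or a second modality [1, 8].

When repair is incomplete, damage left by one session interacts with the next dose [14]. To model this, divide the $N\ge2$ sessions into *blocks* of lengths $n_1,\ldots,n_J$. A block could be a week of daily sessions or a day with two sessions. Let $\mathcal E$ be the set of $t$ for which sessions $t$ and $t+1$ lie in the same block, and put

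$$X(d)=\sum_t d_t,\qquad Y(d)=\sum_t d_t^2,\qquad Z(d)=\sum_{t\in\mathcal E}d_td_{t+1},\qquad Q_r=Y+2rZ .$$

The problem is

$$\text{(REPFRAC)}\qquad \max_{d\ge0}\ \alpha_0X(d)+\beta_0Q_{\theta_0}(d), \tag{1}$$

$$\text{subject to}\quad s_mX(d)+\rho_ms_m^2Q_{\theta_m}(d)\le \mathrm{BED}_m,\qquad m=1,\ldots,M. \tag{2}$$

Here $\alpha_0$ and $\beta_0$ are the LQ parameters of the tumor. OAR $m$ has sparing factor $s_m$, ratio $\rho_m=\beta_m/\alpha_m$, and tolerated biologically effective dose $\mathrm{BED}_m$. All these numbers are positive. The *repair factor* $\theta_m\in[0,1)$ is the fraction of repairable damage that survives one gap in tissue $m$, with $m=0$ for the tumor. Setting every $\theta_m=0$ gives the problem of [13]. Interactions between more distant sessions are omitted, and Section 3 bounds their effect.

The closest earlier work is by Bertuzzi, Bruni, Papa and Sinisgalli [3], who study this type of model for one five-day week and two normal tissues. They identify the possible structures of an optimal schedule. They characterize the optimum when the repair term is absent or when the late-responding tissue's constraint prevails (see also [12]). Richer repair models have been optimized numerically [15] or by simulated annealing [16], and the authors of [13] expected such models to require heuristics.

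The LP of [13] does not apply to (REPFRAC), because each tissue now has its own quadratic form and the order of the doses matters. We know of no earlier efficient exact method for general $N$ and $M$.

## 2 Results

Theorem 1 solves (REPFRAC) by a two-variable convex program when $\theta_0\le\theta_m$ for all $m$, and it contains the LP of [13] as a special case. Theorem 2 removes the assumption on the repair factors. Theorem 3 shows that unequal gaps make the problem NP-hard.

We begin with notation. Let $\mathbf 1$ be the all-ones vector, $\delta=(1,0,\ldots,0)$, and $\Delta=\{d\ge0:X(d)=1\}$. To *normalize* $d$ is to divide it by $X(d)$. Let $A_k$ be the adjacency matrix of a path with $k$ vertices, and let $A$ be block diagonal with blocks $A_{n_j}$. Then $Q_r(d)=d^\top(I+rA)d$.

The eigenvalues of $A_k$ are $2\cos\frac{i\pi}{k+1}$, with eigenvectors $(\sin\frac{i\pi t}{k+1})_{t=1}^k$, for $i=1,\ldots,k$. Define

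$$r_0=r_1=\infty,\qquad r_k=\frac1{2\cos(\pi/(k+1))}\quad(k\ge2),$$

so that $1=r_2>r_3>\cdots>1/2$. The matrix $I+rA_k$ is positive definite exactly when $|r|<r_k$, and positive semidefinite exactly when $|r|\le r_k$. For $|r|<r_k$, put $e^k(r)=(I+rA_k)^{-1}\mathbf 1$. The vector $e^0$ is empty.

For $r\in[0,1]$, assign to a block of length $n$ the vector

$$u^n(r)=\begin{cases}e^n(r),& r<1/2,\\ (1,0,1,\ldots,0,1),& r\ge1/2,\ n\text{ odd},\\ (1,0,\ldots,1,0,\,e^k(r)),& r\ge1/2,\ n\text{ even}.\end{cases} \tag{3}$$

In the last line, $k$ is the largest even integer in $[0,n]$ with $r<r_k$, and the pair $(1,0)$ is repeated $(n-k)/2$ times. Let $u(r)$ be the concatenation of these vectors over all blocks, and set

$$W(r)=X(u(r)),\qquad p(r)=u(r)/W(r),\qquad H=W(1)=\sum_j\lceil n_j/2\rceil .$$

We show below that $p(r)\in\Delta$, that $p$ is right-continuous, and that it can jump only at the numbers $r_k$ with $k$ even. Define a continuous curve $\Gamma$ in $\Delta$ as follows.

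- Follow $p(r)$ from $p(0)=\mathbf 1/N$ to $p(1)$, bridging each jump by the segment from $p(r-)$ to $p(r)$. The point $p(r)$, and the bridge ending there if there is one, have *label* $r$.
- Finish with the segment from $p(1)$ to $\delta$. On this segment $Z=0$.

As in [13], define

$$b_m(w)=\frac{-1+\sqrt{1+4\rho_m\mathrm{BED}_m/w}}{2s_m\rho_m},\qquad \gamma^*=\min_m b_m(1).$$

Thus $\gamma^*$ is the largest feasible single dose. Finally, let

$$z(x,v)=\max\left\{0,\ \sup_{\theta_0<r\le1}\frac{x^2/W(r)-v}{2(r-\theta_0)}\right\}, \tag{4}$$

and consider

$$\begin{aligned}\text{(2VARCP)}\qquad \max_{x,v}\ \ &\alpha_0x+\beta_0v,\\ \text{subject to}\ \ & s_mx+\rho_ms_m^2\,[\,v+2(\theta_m-\theta_0)z(x,v)\,]\le\mathrm{BED}_m,\quad m=1,\ldots,M,\\ & x^2\le W(\theta_0)\,v,\qquad v\le\gamma^*x .\end{aligned}$$

**Theorem 1.** *Suppose $\theta_0\le\theta_m$ for every $m$. Then (2VARCP) is a convex program, it attains its optimum, and its optimal value equals that of (REPFRAC). For each optimal pair $(x^*,v^*)$, exactly one of the following holds.*

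1. *$v^*=(x^*)^2$. A single dose $\gamma^*$ is optimal.*

2. *$(x^*)^2/H\le v^*<(x^*)^2$. The schedule*
$$x^*[(1-\lambda)p(1)+\lambda\delta],\qquad \lambda=\sqrt{\frac{Hv^*/(x^*)^2-1}{H-1}},$$
*which uses only alternate sessions of each block, is optimal.*

3. *$v^*<(x^*)^2/H$. There is a point $p$ of $\Gamma$, at or after $p(\theta_0)$, with $Q_{\theta_0}(p)=v^*/(x^*)^2$. For every such point, $x^*p$ is optimal.*

*Conversely, if $d^*$ is optimal for (REPFRAC), then $(X(d^*),Q_{\theta_0}(d^*))$ is optimal for (2VARCP).*

*Proof.* **Step 1: the vectors in (3).** Extend $e^k(r)$ by $e_0=e_{k+1}=0$ and put $h_t=1-(1+2r)e_t$. Then $h_0=h_{k+1}=1$, and $h_t=-r(h_{t-1}+h_{t+1})$ for $1\le t\le k$.

If $0\le r<1/2$, the maximum of $|h_t|$ cannot occur at an interior index. Hence $|h_t|\le1$ and $e^k(r)\ge0$. By continuity this also holds at $r=1/2$. For odd $k$, direct substitution gives $e^k(1/2)=(1,0,1,\ldots,1)$. So (3) is continuous at $1/2$.

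Now let $k\ge2$ be even and $1/2<r<r_k$. Write $1/(2r)=\cos\omega$ with $0<\omega<\pi/(k+1)$. The recurrence gives

$$e^k_t(r)=\frac1{1+2r}\left(1-(-1)^t\,\frac{\sin(\omega(k+1-2t)/2)}{\sin(\omega(k+1)/2)}\right). \tag{5}$$

This is nonnegative because $\omega(k+1)/2\le\pi/2$. It has a limit $e^k(r_k-)\ge0$, which solves $(I+r_kA_k)e=\mathbf 1$.

The vector $(1,0,e^{k-2}(r_k))$ solves the same system. Only the second row needs checking, and for $k=2$ it reads $r_2=1$. For $k\ge4$, formula (5) with $\omega=\pi/(k+1)$ gives

$$e_1^{k-2}(r_k)=\frac{\cos\omega+\cos2\omega}{1+\cos\omega}=2\cos\omega-1 .$$

So the second row equals $r_k(1+e_1^{k-2}(r_k))=1$, as required.

**Step 2: a sharp inequality.** We claim that, for every $r\in[0,1]$,

$$X(d)^2\le W(r)\,Q_r(d)\quad\text{for all }d\ge0, \tag{6}$$

with equality at every point of $\Gamma$ labelled $r$.

Let $u$ be $u(r)$ or, at a jump, any point of the segment from $u(r-)$ to $u(r)$. By Step 1, $((I+rA)u)_t=1$ whenever $u_t>0$. Hence $Q_r(u)=X(u)$.

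It suffices to show that $u$ maximizes $2X-Q_r$ over $d\ge0$. The maximum then equals $X(u)=W(r)$, which gives the stated equality. Evaluating $2X-Q_r$ at $dX(d)/Q_r(d)$, for $d\ne0$, gives (6).

The function $2X-Q_r$ separates over blocks, so consider one block of length $n$. If $r<1/2$, the function is concave and $e^n(r)$ is stationary. If $r\ge1/2$, put $d_0=d_{n+1}=0$ and use the identity

$$D_n(d):=\frac{n+1}2-2X+Q_r=\sum_{t=0}^n\left[\tfrac12(1-d_t-d_{t+1})^2+(2r-1)d_td_{t+1}\right]. \tag{7}$$

Every summand is nonnegative. For odd $n$, the alternating vector makes them all zero and is therefore optimal.

For even $n$, let $D_n^*$ be the minimum of $D_n$ over $d\ge0$, with $D_0^*=1/2$. It is attained because $Q_r\ge Y$. Prefixing $(1,0)$ to a vector does not change the sum in (7). Hence $D^*_{\ell+2}\le D^*_\ell$.

Take a minimizer of $D_n$. Its zeros cut the $n+1$ summands into groups, where a run of $\ell\ge0$ positive doses accounts for $\ell+1$ summands. Since $n+1$ is odd, some run has even length $\ell$. Discarding the other groups gives $D_n^*\ge D_\ell^*$.

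The second-order optimality condition on that run says that $I+rA_\ell$ is positive semidefinite, so $r\le r_\ell$. Let $k'$ be the largest even integer at most $n$ with $r\le r_{k'}$. Then $\ell\le k'$, and

$$D_n^*\ge D_\ell^*\ge D_{k'}^*\ge D_n^* .$$

The function $D_{k'}$ is convex, so every nonnegative solution of $(I+rA_{k'})e=\mathbf 1$ minimizes it. By Step 1, this block of $u$ consists of copies of $(1,0)$ followed by such a solution. This proves the claim.

**Step 3: the meaning of $z$.** Substituting $Q_r=Q_{\theta_0}+2(r-\theta_0)Z$ into (6) gives

$$Z(d)\ge z\big(X(d),Q_{\theta_0}(d)\big)\quad\text{for all }d\ge0. \tag{8}$$

Suppose $x>0$ and $x^2/W(\theta_0)\le v\le x^2$. From $p(\theta_0)$ to $\delta$, the function $Q_{\theta_0}$ varies continuously along $\Gamma$ from $1/W(\theta_0)$ to $1$. So some point $p$ on this part of $\Gamma$ has $Q_{\theta_0}(p)=v/x^2$. We claim that every such point satisfies

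$$Z(xp)=z(x,v). \tag{9}$$

By (8), only the inequality $\le$ needs proof. If $p$ is on the final segment, then $Z(xp)=0$. If $p$ has label $r>\theta_0$, equality in (6) shows that $Z(xp)$ equals the quotient in (4) at this $r$.

The remaining possibility is $p=p(\theta_0)$, where $v=x^2/W(\theta_0)$. For $r>\theta_0$, Step 2 gives

$$\frac1{W(r)}=Q_r(p(r))\ge\frac1{W(\theta_0)}+2(r-\theta_0)Z(p(r)).$$

Thus $z(x,v)\ge x^2Z(p(r))$. Letting $r\downarrow\theta_0$ proves (9).

Taking $d=\delta$ in (6) shows that $W(r)\ge1$, so $z(x,v)=0$ when $v\ge x^2$. Together with (9), this shows that $z$ is finite wherever the last two constraints of (2VARCP) hold. As a supremum of continuous convex functions, $z$ is convex and lower semicontinuous. Since $\theta_m\ge\theta_0$, the feasible region of (2VARCP) is convex and compact.

**Step 4: equivalence.** Let $d$ be feasible for (REPFRAC), and put $x=X(d)$ and $v=Q_{\theta_0}(d)$. By (6) and (8), this pair satisfies every constraint of (2VARCP) except possibly $v\le\gamma^*x$.

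If $x\le\gamma^*$, then $v\le Y+2Z\le x^2\le\gamma^*x$. If $x>\gamma^*$, take an OAR $m$ with $b_m(1)=\gamma^*$. Its constraint gives $v\le Q_{\theta_m}(d)\le(\gamma^*)^2\le\gamma^*x$. So $(x,v)$ is feasible and has the same objective value as $d$. In particular, $(\gamma^*,(\gamma^*)^2)$ is feasible.

Now let $(x^*,v^*)$ be optimal for (2VARCP). If $x^*\le\gamma^*$, then $v^*\le(\gamma^*)^2$, and optimality forces $(x^*,v^*)=(\gamma^*,(\gamma^*)^2)$. If $x^*>\gamma^*$, then $v^*\le\gamma^*x^*<(x^*)^2$. In both cases Step 3 applies. It supplies a schedule $d=x^*p$ with

$$X(d)=x^*,\qquad Q_{\theta_0}(d)=v^*,\qquad Q_{\theta_m}(d)=v^*+2(\theta_m-\theta_0)z(x^*,v^*).$$

This schedule is feasible and attains the value of (2VARCP). The two optimal values therefore agree, and the converse statement follows.

Finally, on the last segment of $\Gamma$ we have $Q_{\theta_0}((1-\lambda)p(1)+\lambda\delta)=1/H+\lambda^2(1-1/H)$. This gives the formula in case 2. □

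When all tissues repair at the same rate, the program becomes linear.

**Corollary 1.** *Suppose $\theta_m=\theta_0$ for every $m$, and let $c^*=\min_m b_m(W(\theta_0))$. Replacing $x^2\le W(\theta_0)v$ by $c^*x\le v$ and $x\ge0$ turns (2VARCP) into an LP with the same optimal solutions. For $\theta_0=0$, this is the LP of [13].*

*Proof.* Write $W=W(\theta_0)$. The pair $(\bar x,\bar v)=(Wc^*,W(c^*)^2)$ is feasible for both programs and makes one OAR constraint tight. In either program, $x>\bar x$ would force $v>\bar v$ and violate that constraint. So $x\le\bar x$ in both.

For $0\le x\le\bar x$, the inequality $c^*x\le v$ implies $x^2\le Wv$. A pair with $x\le\bar x$ and $v<c^*x$ is worse than $(\bar x,\bar v)$. The optimal sets therefore coincide. Lastly, $W(0)=N$. □

**Remark 1.** The use of aggregate variables and the cut $v\le\gamma^*x$ come from [13]. For $r=1$, inequality (6) is a case of the Motzkin–Straus theorem [11]. Marcus, Turner and Bunin [9] found the thresholds $r_k$ and the roles of odd and even chains while studying *local* maxima of $2X-Q_r$ in ecology. Our proof needs *global* maxima that join into a continuous curve.

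Under complete repair we may take blocks of length one. Case 2 then gives one larger dose and $N-1$ equal doses, a form known from later work on that problem [1]. It replaces the two-dose example in the February 2015 version of [13], which is defined only when $(x^*)^2\le2v^*$.

We now drop the assumption $\theta_0\le\theta_m$. Interaction between doses may then be beneficial, so we need a second curve on which $Z$ is as large as possible. Relabel the blocks so that the first is a longest one, and let $n=n_1\ge2$. (If $n=1$, the problem is that of [13].) Put

$$c^k_t(\omega)=\cos\frac{\omega(k+1-2t)}2-\cos\frac{\omega(k+1)}2,\qquad t=1,\ldots,k. \tag{10}$$

These numbers are positive when $0<\omega(k+1)\le2\pi$. We place them in the first $k$ sessions and give zero dose elsewhere. The curve $\Gamma'$ runs from $\mathbf 1/N$ to $\delta$ in three stages.

1. Follow the normalization of $(I+rA)^{-1}\mathbf 1=\sum_{i\ge0}(-rA)^i\mathbf 1>0$ as $r$ decreases from $0$ to $-r_n$. The limit is the normalized projection of $\mathbf 1$ onto the top eigenspace of $A$.
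2. Move along a segment to the normalization of $c^n(\pi/(n+1))$, which lies in the same eigenspace.
3. Follow the normalization of $c^k(\omega)$ as $\omega$ increases from $\pi/(n+1)$ to $2\pi/3$. Here $k$ is the largest integer at most $n$ with $\omega<2\pi/(k+1)$. Bridge each jump by a segment.

**Theorem 2.** *The set $R=\{(Y(d),Z(d)):d\in\Delta\}$ is convex. Every $d\ge0$ has the same values of $X$, $Y$ and $Z$ as some schedule*

$$x\,[(1-\lambda)\mathbf 1/N+\lambda p],\qquad x\ge0,\quad 0\le\lambda\le1,\quad p\in\Gamma\cup\Gamma'. \tag{11}$$

*Hence, for arbitrary repair factors, (REPFRAC) reduces to a problem in $x$, $\lambda$ and the position of $p$ on the two curves. For rational data, an exact optimal schedule, expressed in real algebraic numbers, can be computed in time polynomial in $N$, $M$ and the bit length of the data.*

*Proof.* **Step 1: both curves are extremal.** By (6), each point of $\Gamma$ other than $\mathbf 1/N$ minimizes $Z+\kappa Y$ over $\Delta$ for some $\kappa$. Take $\kappa=1/(2r)$ for label $r$, and $\kappa=0$ on the final segment.

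We claim that each point of $\Gamma'$ other than $\mathbf 1/N$ maximizes $Z+\kappa Y$ over $\Delta$ for some $\kappa$. In stage 1, $Q_r$ is convex and its gradient at the point is a multiple of $\mathbf 1$. In stage 2, $Q_{-r_n}$ is nonnegative everywhere and vanishes at the point. In both stages the point minimizes some $Q_r$ with $r<0$, so we take $\kappa=1/(2r)$.

In stage 3, let $\omega>\pi/(n+1)$ and $S=2Z-2(\cos\omega)Y$. The maximum $\sigma$ of $S$ over $\Delta$ is positive, as the top eigenvector shows. A maximizer is supported on one run of consecutive sessions in one block. Otherwise it would split into nonzero, noninteracting parts $d'$ and $d''$, giving

$$\sigma=S(d')+S(d'')\le\sigma\big(X(d')^2+X(d'')^2\big)<\sigma .$$

Suppose the run has length $\ell\ge2$. The second-order condition in the zero-sum direction $(\sin\frac{2\pi t}{\ell+1})_{t=1}^\ell$ gives $\omega\le2\pi/(\ell+1)$. Let $k'$ be the largest integer at most $n$ with $\omega\le2\pi/(k'+1)$. Then $\ell\le k'$. After translating the run, it suffices to maximize over the first $k'$ sessions.

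On these sessions, $S$ has matrix $B=A_{k'}-2(\cos\omega)I$, which has at most one positive eigenvalue. Formula (10) vanishes at $t=0$ and $t=k+1$. Therefore

$$Bc^{k'}=\nu\mathbf 1,\qquad \nu=-2(1-\cos\omega)\cos\frac{\omega(k'+1)}2 .$$

We have $\omega(k'+1)>\pi$. This is immediate if $k'=n$, and otherwise follows from $\omega(k'+2)>2\pi$. Hence $\nu>0$.

At a jump, $\omega=2\pi/(k'+1)$, and the formula for $c^{k'-1}$ vanishes at both $t=k'$ and $t=k'+1$. So $(c^{k'-1},0)$ is also mapped by $B$ to a positive multiple of $\mathbf 1$. Thus every stage 3 point $p$ with this value of $\omega$, including those on a bridge, satisfies $Bp=\nu'\mathbf 1$ with $\nu'>0$.

Now $p^\top Bp>0$, and $h^\top Bp=0$ whenever $\mathbf 1^\top h=0$. Since $B$ has at most one positive eigenvalue, $h^\top Bh\le0$ for such $h$. It follows that $S(p+h)\le S(p)$, which proves the claim.

**Step 2: filling the region between the curves.** Let $(y,\zeta)$ lie in the convex hull of $R$. If $y=1/N$, it is the image of $\mathbf 1/N$, the unique minimizer of $Y$ on $\Delta$.

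Otherwise, let $p^-$ and $p^+$ be the last points of $\Gamma$ and $\Gamma'$ at which $Y=y$. The linear inequalities of Step 1 hold on the convex hull of $R$. Hence $Z(p^-)\le\zeta\le Z(p^+)$.

Move $p$ from $p^-$ along $\Gamma$ to $\delta$, and then backward along $\Gamma'$ to $p^+$. On this route $Y(p)\ge y$. Set

$$\lambda(p)=\sqrt{\frac{y-1/N}{Y(p)-1/N}}\in(0,1].$$

The vector $(1-\lambda(p))\mathbf 1/N+\lambda(p)p$ lies in $\Delta$ and has $Y=y$. Its value of $Z$ varies continuously from $Z(p^-)$ to $Z(p^+)$, so it equals $\zeta$ somewhere. This proves that $R$ is convex, and scaling by $x$ gives (11).

**Step 3: complexity.** The two curves consist of $O(N)$ arcs and segments. By Cramer's rule, the coordinates on each arc are rational functions of $r$ or $\cos\omega$, with degree $O(N)$ and integer coefficients of polynomial bit length. In lowest terms they have no poles on the closed arc, because they are bounded.

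The end values of these parameters are rational numbers or roots of $\det(I+rA_k)$ or $\det(A_k-2(\cos\omega)I)$ with $k\le N$. Each such root can be specified by its polynomial and an isolating interval. The endpoints of each segment are values of the same rational functions at these numbers.

On each piece, optimizing over (11) is therefore a compact problem in at most five real variables: $x$, $\lambda$, the position on the piece, and two end values. It is described by polynomials whose number, degrees and bit lengths are polynomially bounded.

For a fixed number of variables, quantifier elimination over the reals and the computation of an algebraic point in a nonempty semialgebraic set take time polynomial in those three quantities [2, Chapters 13–14]. We apply this to the set of maximizers on each piece and keep the best result. □

Theorems 1 and 2 use a single repair factor for each tissue. The next result shows that, unless P = NP, no polynomial-time algorithm handles arbitrary gaps.

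**Theorem 3.** *Replace $Q_{\theta_m}$ in (1)–(2) by $Y+2\sum_t\theta_{m,t}d_td_{t+1}$, with rational $\theta_{m,t}\in[0,1)$. Deciding whether the optimal value reaches a given rational number is NP-hard, even if $M=2$ and the tumor and the first OAR repair completely. The same holds for the untruncated term $Y+2\sum_{i<t}\theta_{m,i}\cdots\theta_{m,t-1}d_id_t$.*

*Proof.* **Step 1: a block with two optimal schedules.** For $\tau\in[1/8,1/4]$, put $a=1-3\tau/2$ and $b=(1-a)(2-a)$. On six sessions, define

$$w=\left(\tfrac{1-\tau}{1+\tau},\ \tfrac32,\ a,\ b,\ a\right),\qquad F=2X-Y-2\sum_{t=1}^5w_td_td_{t+1},$$

$$P=\left(\tfrac{1+\tau}2,\tfrac{1+\tau}2,0,1,0,1\right),\qquad P'=\left(1,0,1-\tfrac a3,\tfrac13,\tfrac13,1-\tfrac a3\right).$$

Direct calculation gives

$$X(P)=X(P')=F(P)=F(P')=3+\tau,\qquad Y(P)-Y(P')=\tfrac7{18}-\tfrac\tau3 .$$

The function $F$ is strictly concave on each of the faces $d_3=0$ and $d_2=0$. Indeed $w_1<1$, and the matrix of $-F$ on sessions 3–6 splits into two $2\times2$ matrices with positive diagonals and determinants

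$$1\pm b-a^2\ge(2a-1)(1-a)>0 .$$

The point $P'$ is stationary on the face $d_2=0$. The point $P$ satisfies the Karush–Kuhn–Tucker conditions on the face $d_3=0$, because $a+b=1+(1-a)^2>1$. Since $\tau$ ranges over a compact interval, there is an absolute constant $\kappa\in(0,1]$ such that $3+\tau-F(d)$ is at least $\kappa\|d-P\|^2$ on the face $d_3=0$, and at least $\kappa\|d-P'\|^2$ on the face $d_2=0$.

If $d_2d_3>0$, form $d'$ by moving the dose $d_3$ to session 2, and $d''$ by moving $d_2$ to session 3. With $\lambda=d_2/(d_2+d_3)$, we have

$$F(d)=\lambda F(d')+(1-\lambda)F(d'')-d_2d_3 .$$

When $d_3\le d_2$, we have $\lambda\ge1/2$ and $\|d-d'\|^2\le2d_2d_3$. So $3+\tau-F(d)\ge\frac\kappa2\|d'-P\|^2+\frac12\|d-d'\|^2$. The case $d_2\le d_3$ is symmetric. Hence, for all $d\ge0$,

$$3+\tau-F(d)\ge\tfrac\kappa4\min\{\|d-P\|^2,\|d-P'\|^2\}. \tag{12}$$

**Step 2: the reduction.** Given positive integers $g_1,\ldots,g_J$ with sum $G$, it is NP-complete to decide whether some set $T$ of $J/2$ indices has $\sum_{j\in T}g_j=G/2$ [7, problem SP12].

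Use $J$ blocks as above, with $\tau_j=1/8+g_j/(8G)$ and $w_t=0$ between blocks. Let $Z_w=\sum_tw_td_td_{t+1}$, and now write $F=2X-Y-2Z_w$ for the whole schedule. Call a schedule *pure* if each block equals its $P$ or its $P'$.

Every pure schedule has $X=Y+2Z_w=\bar X$, where $\bar X=\sum_j(3+\tau_j)$. Let $\bar Y$ be the average of $Y$ over pure schedules. If $T$ is the set of blocks using $P$, then

$$Y-\bar Y=\frac{25}{72}\left(|T|-\frac J2\right)-\frac1{24G}\left(\sum_{j\in T}g_j-\frac G2\right). \tag{13}$$

This is zero if $T$ solves the partition problem. Otherwise its absolute value is at least $1/(48G)$.

For a rational $\varepsilon\in(0,1/2]$ to be chosen, set $s_m=\rho_m=1$, $\theta_{0,t}=\theta_{1,t}=0$ and $\theta_{2,t}=\varepsilon w_t$. Set also

$$\alpha_0=3+\tfrac1\varepsilon,\qquad \beta_0=\tfrac1\varepsilon,\qquad \mathrm{BED}_1=\bar X+\bar Y,\qquad \mathrm{BED}_2=\bar X+\bar Y+\varepsilon(\bar X-\bar Y).$$

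The objective equals $F+(X+Y)+(X+Y+2\varepsilon Z_w)/\varepsilon$. Let $V=\bar X+\mathrm{BED}_1+\mathrm{BED}_2/\varepsilon$. In either model, a feasible $d$ with objective value $V-\sigma$ satisfies

$$\sigma\ge(\bar X-F(d))+(\mathrm{BED}_1-X(d)-Y(d)), \tag{14}$$

and both terms on the right are nonnegative. Below, $O(\cdot)$ hides only absolute constants.

Suppose the partition problem has no solution, and let $\sigma\le1$. By (12) and (14), $d$ is within distance $O(\sqrt\sigma)$ of a pure schedule. By (14) again, that pure schedule has $|Y-\bar Y|=O(\sqrt{N\sigma})$. Then (13) forces $\sigma\ge\kappa'/(NG^2)$, for an absolute rational constant $\kappa'\in(0,1]$.

Suppose instead that a solution exists. Its pure schedule is feasible in the first model and has value $V$. In the untruncated model, it exceeds $\mathrm{BED}_2\ge N/2$ by $O(\varepsilon^2N)$. Scaling it by $1-O(\varepsilon^2)$ restores feasibility and costs $O(\varepsilon^2V)=O(\varepsilon N)$.

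Take $\varepsilon$ to be a sufficiently small constant multiple of $1/(NG)^2$. The threshold $V-\kappa'/(2NG^2)$ then separates the two cases in both models, and all data have polynomial size. □

## 3 Discussion

The function $W(r)$ acts as an effective number of sessions. It falls from $N$ at $r=0$ to $H$ at $r=1$, and (6) replaces the inequality $X^2\le NY$ used in [13]. When the tumor repairs fastest, reducing $Z$ at fixed $X$ and $Q_{\theta_0}$ leaves the tumor effect unchanged and harms no OAR. This is why one curve of schedules serves all the organs at once.

Incomplete repair can make it optimal to skip sessions. Take one block of five sessions, with $\alpha_0/\beta_0=12$ and $\theta_0=0$. Take one OAR with $s_1=1$, $\rho_1=1/3$ and $\mathrm{BED}_1=18$. Under complete repair, five equal doses are optimal [10]. If $\theta_1\ge1/4$, however, (6) with $W(1/2)=3$ gives, for every feasible schedule,

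$$2\left(X+\tfrac{Y}{12}\right)=\left(X+\tfrac13Q_{\theta_1}\right)+\tfrac16\left(6X-Q_{2\theta_1}\right)\le18+\tfrac16\left(6X-\tfrac{X^2}{3}\right)\le22.5 .$$

The schedule $(3,0,3,0,3)$ attains this bound.

Our results also give a guarantee when all pairs of sessions interact. Suppose the full quadratic form of each tissue has matrix $I+\theta_mA+E_m$, where $E_m$ is symmetric and entrywise nonnegative, with row sums at most $\varepsilon$. That form lies between $Q_{\theta_m}$ and $(1+\varepsilon)Q_{\theta_m}$ on $d\ge0$. So if $d^*$ solves (REPFRAC), then $d^*/\sqrt{1+\varepsilon}$ is feasible for the full model and achieves at least $(1+\varepsilon)^{-2}$ times its optimum.

For weekday sessions with exponential repair, we may take $\varepsilon=2\theta^2/(1-\theta)$, where $\theta$ is the largest repair factor. If all repair half-times are at most four hours, the loss is below $0.1\%$.

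We have not treated dose bounds or radiosensitivities that change over time. We also leave open the complexity of solving the untruncated model exactly when all gaps are equal.

Finally, the representation (11) does not depend on the objective or the constraints. It applies to any problem over nonnegative vectors that involves only $X$, $Y$ and $Z$. This includes robust versions of (REPFRAC) in which the tissue parameters are uncertain.
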